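\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Short Proof of Fast Mixing for Glauber Dynamics With Parallel Updates and
Heterogeneous Fugacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parallel Glauber dynamics samples weighted independent sets of a graph by updating many vertices at once.
Leconte, Ni and Srikant bounded its mixing time by path coupling. We derive their bound, with the same
hypothesis and constants, from one set identity and one expectation. The identity applies to any two
configurations, so no reduction to adjacent configurations is needed. It also leads to a short proof of
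fast mixing for the single-site dynamics, in a region that contains both their condition and Vigoda's
condition $\lambda<2/(\Delta-2)$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree $\Delta$. Write $\N_v$ for the
neighborhood of a vertex $v$, and put $\N(S)=\bigcup_{v\in S}\N_v$ for $S\subseteq V$. For a function $g$
on $V$, put $g(S)=\sum_{v\in S}g(v)$. A \emph{configuration} is an independent set of $G$, and $\Omega$ is
the set of configurations. The vertices of $\N(\sigma)$ are said to be \emph{blocked} by $\sigma$.

Give each vertex a \emph{fugacity} $\lambda_v>0$. The \emph{hard-core model} is the distribution
\[
\pi(\sigma)=\frac1Z\prod_{v\in\sigma}\lambda_v,\qquad \sigma\in\Omega,
\]
where $Z$ is the normalizing constant. Single-site \emph{Glauber dynamics} samples from $\pi$ by
resampling one random vertex per time slot. With a common fugacity $\lambda<2/(\Delta-2)$ it mixes in
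$O(n\log n)$ slots, as shown by Luby and Vigoda \cite{LV} for triangle-free graphs and by Vigoda
\cite{Vig} for all graphs. For bounded degrees, much deeper methods now give this order up to the tree
uniqueness threshold \cite{CLV}.

Motivated by wireless scheduling, Ni and Srikant \cite{NS} introduced a version that resamples a whole
independent set of vertices in each slot. The main theorem of Leconte, Ni and Srikant
\cite[Theorem~4]{LNS} bounds its mixing time under a weighted condition on the fugacities and update
probabilities. We know of two existing routes to that theorem.

The first is \emph{path coupling} \cite{BD}. In \cite{LNS}, a parallel update is decomposed into
single-site updates, these are analyzed case by case for two configurations that differ at one vertex,
and the path coupling theorem extends the estimate along shortest paths. Jiang, Leconte, Ni, Srikant and
Walrand \cite[Theorem~2]{JLNSW} give a condensed form of this proof. The textbook proof for the
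single-site chain \cite[Section~5.4]{LP} also passes through adjacent configurations.

The second is \emph{Dobrushin's method} \cite{Dob,Hay,DGJ}, which Feng, Sun and Yin
\cite[Section~3.1]{FSY} applied to parallel updates of general spin systems. They define an influence
matrix, couple the updates maximally, and interpolate between the two configurations one vertex at a time.
This gives a linear recursion for the disagreement probabilities. Their theorem is unweighted, but summing
their recursion against weights yields the bound of \cite{LNS}.

Both routes estimate the effect of a single disagreement and then need a further argument to combine many.
For the hard-core model the two steps can be replaced by one observation. A time slot is given by an
explicit formula in sets, and the symmetric difference of two instances of that formula is the new set of
disagreements. Taking its expected weight proves the theorem. The coupling and the weighted Hamming
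distance are those of \cite{LNS}, and counting disagreements between arbitrary pairs is a classical
technique (see, e.g., \cite{Jer,HV}). What we add is the shortcut, which removes the decomposition of the
update, the case analysis, the influence matrix and the interpolation.

Section~\ref{sec:dyn} describes the dynamics and Section~\ref{sec:prelim} defines the mixing time.
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:single} and the Appendix, which are not
needed for that proof, apply the same identity to the single-site result of \cite{LNS} and correct a
constant in it. Section~\ref{sec:concl} concludes.

\section{Glauber Dynamics With Parallel Updates}\label{sec:dyn}

Fix any distribution for a random independent set $U$, the \emph{update set}, and let
\[
q_v=\Pr(v\in U),\qquad p_v=\frac{\lambda_v}{1+\lambda_v}.
\]
Every slot uses fresh randomness and moves from $\sigma$ to $\sigma'$ as follows.

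\medskip
\noindent\hrulefill\\
\textbf{Parallel Glauber Dynamics (One Time Slot)}
\begin{enumerate}
\item Draw the update set $U$.
\item Form $H\subseteq U$ by keeping each $v\in U$ independently with probability $p_v$.
\item Vacate $U$ and occupy the unblocked vertices of $H$:
\begin{equation}\label{eq:step}
\sigma'=(\sigma\setminus U)\cup\bigl(H\setminus\N(\sigma)\bigr).
\end{equation}
\end{enumerate}
\noindent\hrulefill
\medskip

This is the chain of \cite{NS,LNS}: an updated vertex $v$ is occupied with probability $p_v$ if it is
unblocked, and is vacant if it is blocked. Note that $\Pr(v\in H)=q_vp_v$. We recall why $\pi$ is
stationary.

\begin{lemma}[\cite{NS}]\label{lem:stat}
The chain stays in $\Omega$ and is reversible with respect to $\pi$.
\end{lemma}

\begin{proof}
Fix $U$. As $U$ spans no edge, $\sigma\setminus U$ determines which of its vertices are blocked. Under
$\pi$ conditioned on $\sigma\setminus U$, those are vacant and the other $v\in U$ are occupied
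independently with probabilities $p_v$. So \eqref{eq:step} resamples $\sigma\cap U$ from its conditional
law, a move that stays in $\Omega$ and satisfies detailed balance. Now average over $U$.
\end{proof}

\section{Mixing Time of Markov Chains}\label{sec:prelim}

Let $P$ be the transition matrix of the chain. Logarithms are natural, and $0<\epsilon<1$.

\begin{definition}
The worst-case \emph{variation distance} from $\pi$ and the \emph{mixing time} are
\[
d(t)=\max_{x\in\Omega}\,\max_{A\subseteq\Omega}\,|P^t(x,A)-\pi(A)|,\qquad
T_{mix}(\epsilon)=\min\{t: d(t)\le\epsilon\}.
\]
\end{definition}

Let $\sigma_t$ and $\eta_t$ be copies of the chain on one probability space, with $\sigma_0=x$ and with
$\eta_0$ drawn from $\pi$. Then $\eta_t$ has law $\pi$, and the events $\sigma_t\in A$ and $\eta_t\in A$
coincide unless $\sigma_t\ne\eta_t$. This gives the usual coupling inequality
\begin{equation}\label{eq:coupling}
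|P^t(x,A)-\pi(A)|\le\Pr(\sigma_t\neq\eta_t).
\end{equation}

\section{Mixing Time of Glauber Dynamics With Parallel Updates}\label{sec:main}

Take any $\sigma,\eta\in\Omega$ and update both with the same $(U,H)$. Let
\[
D=\sigma\sd\eta,\qquad B=\N(\sigma)\sd\N(\eta)
\]
be the sets of vertices occupied in exactly one of them and blocked by exactly one of them. A prime
denotes the value after the update.

\begin{lemma}\label{lem:sets}
$D'=(D\setminus U)\cup(H\cap B)$, and $B\subseteq\N(D)$.
\end{lemma}

\begin{proof}
Nothing changes outside $U$. Inside $U$ the new configurations are $H\setminus\N(\sigma)$ and
$H\setminus\N(\eta)$, whose symmetric difference is $H\cap B$. A vertex of $B$ has a neighbor in one
configuration and none in the other, and that neighbor lies in $D$.
\end{proof}

The main theorem follows by taking expectations.

\begin{theorem}[\cite{LNS,JLNSW}]\label{thm:main}
Let $f:V\to(0,\infty)$ have minimum $m$ and maximum $M$, and put $\xi=M/m$. Suppose that
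\[
\theta=\min_{v\in V}\Bigl\{q_vf(v)-\sum_{w\in\N_v}q_wp_wf(w)\Bigr\}>0 .
\]
Then $d(t)\le n\xi\,(1-\theta/M)^t$ for all $t\ge0$, and hence
\begin{equation}\label{eq:main}
T_{mix}(\epsilon)\le\Bigl\lceil\frac M\theta\log(\epsilon^{-1}n\xi)\Bigr\rceil .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sets}, $D'$ is covered by $D\setminus U$ and the sets $H\cap\N_v$ with $v\in D$. So
\[
\E f(D')\le\sum_{v\in D}\Bigl[(1-q_v)f(v)+\sum_{w\in\N_v}q_wp_wf(w)\Bigr]
\le f(D)-\theta|D|\le\Bigl(1-\frac\theta M\Bigr)f(D).
\]
Run the two copies of Section~\ref{sec:prelim} with the same $(U,H)$ in every slot. Since $\theta\le M$
and $f(V)\le nM$, iterating gives
\[
m\Pr(\sigma_t\ne\eta_t)\le\E f(\sigma_t\sd\eta_t)\le nM\Bigl(1-\frac\theta M\Bigr)^t .
\]
Now apply \eqref{eq:coupling}, and use $1-\theta/M\le e^{-\theta/M}$ to obtain \eqref{eq:main}.
\end{proof}

\begin{remark}[Rounding]
The ceiling in \eqref{eq:main} appears in \cite{JLNSW} but is omitted in \cite{LNS}. It cannot always be
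dropped: for $n=1$ and $q_v=\lambda_v=f(v)=1$ we have $T_{mix}(0.4)=1>\log 2.5$. It can be dropped whenever
$L=\log(\epsilon^{-1}n\xi)\ge2$, in particular for all $n\ge8$. Indeed, put $\alpha=\theta/M$ and
$t=\lfloor L/\alpha\rfloor$. The case $\alpha=1$ is trivial, and otherwise
\[
t\ge\frac L\alpha-\frac L2,\qquad
-\log(1-\alpha)=\sum_{k\ge1}\frac{\alpha^k}{k}\ge\sum_{k\ge1}\frac{\alpha^k}{2^{k-1}}
=\Bigl(\frac1\alpha-\frac12\Bigr)^{-1},
\]
so $d(t)\le n\xi e^{-L}=\epsilon$.
\end{remark}

\subsection{Conditions for Fast Mixing}

The three conditions of \cite[Section~4.1]{LNS} follow from the weights chosen there. Let $d_v=|\N_v|$,
and assume that $q_v>0$ for all $v$.

\begin{corollary}
Theorem~\ref{thm:main} applies
\begin{enumerate}
\item[(a)] with $f(v)=(1+\lambda_v)/q_v$, if $\lambda(\N_v)<1+\lambda_v$ for all $v$;
\item[(b)] with $f(v)=1/q_v$, if $p(\N_v)<1$ for all $v$;
\item[(c)] with $f(v)=d_v/q_v$, if $d_v\ge1$ and $(d_v-1)\lambda_v<1$ for all $v$.
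\end{enumerate}
\end{corollary}

\begin{proof}
The expression minimized in $\theta$ equals $1+\lambda_v-\lambda(\N_v)$, $1-p(\N_v)$ and
$\sum_{w\in\N_v}(1-p_wd_w)$, respectively. Each is positive.
\end{proof}

\section{Mixing Time of Single-Site Glauber Dynamics With Heterogeneous Fugacities}\label{sec:single}

Now let $U$ be a single vertex, chosen as in \cite[Section~5]{LNS} with probabilities
\[
q_v=\frac{1+\lambda_v}{\gamma},\qquad\gamma=\sum_{v\in V}(1+\lambda_v).
\]
Put $a_v=\lambda(\N_v)$ and $a=\max_v a_v$. We reach larger fugacities by tracking $B$ as well as $D$,
through the potential
\[
\Psi=2|D|+\lambda(B).
\]
The idea of discounting blocked neighbors is due to Luby and Vigoda \cite{LV,Vig}. For two independent
sets that differ at one vertex, $\Psi/2$ is exactly the edge length used in \cite{LNS}. That paper extends
the edge length to a shortest-path metric on all subsets of $V$. The closed formula for $\Psi$ lets us
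stay within $\Omega$, and triangles need no separate treatment.

\begin{theorem}\label{thm:single}
Suppose that
\[
\kappa=\min_{v\in V}\frac{2+2\lambda_v-a_v}{2+a_v}>0 .
\]
Then the single-site dynamics satisfies
\[
T_{mix}(\epsilon)\le\Bigl\lceil\frac\gamma\kappa
\log\Bigl(\epsilon^{-1}n\bigl(1+\tfrac a2\bigr)\Bigr)\Bigr\rceil .
\]
\end{theorem}

The only new ingredient is the drift of $\lambda(B)$, which is bounded in the Appendix.

\begin{lemma}\label{lem:B}
For all $\sigma,\eta\in\Omega$,
\[
\gamma\,\E\bigl[\lambda(B')-\lambda(B)\bigr]\le\sum_{v\in D}a_v-2\lambda(B).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Since $\gamma q_v=1+\lambda_v$ and $\gamma q_vp_v=\lambda_v$, Lemma~\ref{lem:sets} gives
\[
\gamma\,\E\bigl[|D'|-|D|\bigr]=\lambda(B)-\sum_{v\in D}(1+\lambda_v),
\qquad \Psi\le\sum_{v\in D}(2+a_v).
\]
Add twice the equality to Lemma~\ref{lem:B}. The terms $\lambda(B)$ cancel, leaving
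\[
\gamma\,\E[\Psi'-\Psi]\le-\sum_{v\in D}(2+2\lambda_v-a_v)\le-\kappa\Psi .
\]
We have $\kappa\le\gamma$ and $0\le\Psi\le n(2+a)$, and $\Psi\ge2$ when $\sigma\ne\eta$. Iterating as
before gives $2\Pr(\sigma_t\ne\eta_t)\le n(2+a)(1-\kappa/\gamma)^t$, and \eqref{eq:coupling} finishes the
proof.
\end{proof}

For a common fugacity $\lambda$ the updated vertex is uniform, and $\kappa>0$ says that
$(\Delta-2)\lambda<2$. This recovers Vigoda's $O(n\log n)$ bound \cite{Vig}. Under the hypothesis $a<2$ of
\cite[Theorem~5]{LNS} we have $\kappa\ge(2-a)/(2+a)$, so
\[
\frac\gamma\kappa\le\Bigl(1+\frac a2\Bigr)\frac{\gamma}{1-a/2}.
\]
The bound printed in \cite{LNS} lacks the leading factor $1+a/2$, which is less than $2$. The proof there
turns an additive drift into a contraction using the lower bound $1$ on the edge length, whereas that step
needs the upper bound $1+a/2$. The next example shows that the printed bound can fail.

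\begin{example}
Take $G=K_{10,10}$ with all fugacities $1/20$, so that $a=1/2$ and $\gamma=21$. The printed bound is
$28\log(25/\epsilon)$. Let $g(\sigma)=\pm|\sigma|$ according to the side that contains $\sigma$. Then $g$
has mean zero and changes by $1$ in absolute value whenever the state changes. Each occupied vertex is
vacated with probability $1/\gamma$. By the variational formula, the spectral gap $\delta$ satisfies
\[
\delta\le
\frac{\frac12\sum_{\sigma,\eta}\pi(\sigma)P(\sigma,\eta)(g(\sigma)-g(\eta))^2}{\operatorname{Var}_\pi g}
=\frac{\sum_k k\binom{10}{k}20^{-k}}{21\sum_k k^2\binom{10}{k}20^{-k}}
=\frac1{21\,(1+9/21)}=\frac1{30}.
\]
Every reversible, irreducible, aperiodic finite chain has
$T_{mix}(\epsilon)\ge(\delta^{-1}-1)\log\frac1{2\epsilon}$ \cite[Theorem~12.5]{LP}. Hence
$T_{mix}(\epsilon)\ge29\log\frac1{2\epsilon}$, which exceeds the printed bound for small $\epsilon$.
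\end{example}

\section{Conclusion}\label{sec:concl}

Two copies of the parallel Glauber dynamics that share their randomness satisfy
$D'=(D\setminus U)\cup(H\cap B)$. Bounding $B$ by $\N(D)$ proves the main theorem of \cite{LNS}. Tracking
the weight of $B$ instead gives the larger fast-mixing region of the single-site dynamics. Neither
argument uses paths of configurations.

\appendix

\section{Proof of Lemma~\ref{lem:B}}

\begin{proof}
For each vertex $u$, a slot is a \emph{deletion} at $u$ (that is, $U=\{u\}$ and $H=\emptyset$) with
probability $1/\gamma$, and an \emph{insertion} at $u$ (that is, $U=H=\{u\}$) with probability
$\lambda_u/\gamma$. An insertion puts $u$ into a configuration that does not block $u$, and leaves one that
blocks $u$ unchanged.

Let $F$ be the set of vertices blocked by neither $\sigma$ nor $\eta$. For $w\in V$ put
$k_w=|\N_w\cap D|$ and $r_w=\gamma\Pr(w\in B\sd B')$. There are three cases.

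\emph{(i) $w\in F$.} Only an insertion at some $u\in\N_w$ can block $w$. It does so in exactly one
configuration if and only if $u\in B$. Thus $r_w=\lambda(\N_w\cap B)$.

\emph{(ii) $w\in B$.} Here $w$ has $k_w\ge1$ neighbors in one configuration and none in the other. An
insertion at any $u\in\N_w\cap F$ makes $w$ blocked by both. If $k_w=1$, deleting the occupied neighbor
makes $w$ blocked by neither. Thus $r_w\ge\lambda(\N_w\cap F)+2-k_w$.

\emph{(iii) $w\in\N(\sigma)\cap\N(\eta)$.} Then $w$ enters $B$ only by the deletion of a vertex $u$ such
that exactly one of the sets $\N_w\cap\sigma$ and $\N_w\cap\eta$ equals $\{u\}$. There are at most two such
$u$. If there is one, the sets differ and $k_w\ge1$. If there are two, the sets are distinct singletons
and $k_w=2$. Thus $r_w\le k_w$.

Summing with weights $\lambda_w$,
\begin{align*}
\gamma\,\E\bigl[\lambda(B')-\lambda(B)\bigr]
&=\sum_{w\notin B}\lambda_wr_w-\sum_{w\in B}\lambda_wr_w\\
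&\le\sum_{w\in V}\lambda_wk_w-2\lambda(B)\\
&\qquad+\sum_{w\in F}\lambda_w\lambda(\N_w\cap B)-\sum_{w\in B}\lambda_w\lambda(\N_w\cap F).
\end{align*}
The last two sums cancel, since each is the total of $\lambda_u\lambda_w$ over the edges $uw$ between $F$
and $B$. Finally, $\sum_{w\in V}\lambda_wk_w=\sum_{v\in D}a_v$.
\end{proof}

\end{document}
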